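# Adapting to Large-Margin Subsets with a Single Private SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhu and Wang (2025) proved that an efficient $(\varepsilon,\delta)$-DP algorithm can learn a halfspace with empirical and population zero-one risk $\tilde{\mathcal O}\big(\frac{1}{n\gamma^2\min\{\varepsilon,1\}}+\frac{|S_{\mathrm{out}}|}{\gamma n}\big)$. The bound holds for every set $S_{\mathrm{out}}$ of training points whose deletion leaves a margin $\gamma>0$, and the algorithm is told neither $S_{\mathrm{out}}$ nor $\gamma$. We give a short, self-contained proof of this theorem with explicit constants. The algorithm is classical: solve one soft-margin SVM and add one Gaussian vector. The proof needs no random projection, margin grid, private selection, privacy composition or uniform convergence. A single stability inequality gives both privacy and generalization.

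## 1 Introduction

We consider differentially private learning of halfspaces from data that have a large margin once a few points are deleted. The margin is awkward for a private algorithm to use, since one record can destroy it. Wang, Zhu and Wang (2025) showed that a private learner can nevertheless compete with the best trade-off between the number of deleted points and the remaining margin.

Their construction tries logarithmically many guesses for the margin. For each guess it projects the data to a matching dimension and runs noisy gradient descent. It then selects one of the resulting classifiers privately. Each stage has its own analysis (Table 1), which raises a question:

*Is any search over margins needed in order to adapt to the best separable subset?*

We show that it is not. One regularization strength, fixed by $n$, $\varepsilon$ and $\delta$, works for all margins and all outlier sets.

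**Table 1.** Ingredients of the two proofs.

| Task | Wang et al. (2025) | This paper |
|---|---|---|
| Privacy | Composition over gradient steps, runs and selection | Stability and one Gaussian mechanism |
| Removing the dimension | Johnson–Lindenstrauss lemma and margin preservation | A scalar Gaussian tail bound |
| Empirical risk | Last-iterate convergence of noisy gradient descent | Evaluating the objective at one point |
| Unknown margin | Doubling grid and private selection | No step needed |
| Population risk | Relative VC bound and penalized selection | A leave-$m$-out count |

### 1.1 Our Contribution

**Adaptivity without tuning.** We regularize the SVM strongly enough that the noise required for privacy rarely changes a score $y\langle \mathbf w,\mathbf x\rangle$ by more than $1$. Such noise does not flip a confident prediction. The number of unconfident training points is at most the optimal SVM objective, and every separable subset gives an upper bound on that objective (Lemma 6.3).

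**A leave-$m$-out proof of the fast rate.** Adding $m$ examples to an SVM with regularization strength $m$ changes every score by at most $1$. Together with exchangeability, this gives the high-probability population bound in a few lines (Lemma 6.5).

### 1.2 Related Work

**Private large-margin learning.** Nguyen, Ullman and Zakynthinou (2020) used random projection to obtain the rate $\tilde{\mathcal O}(1/(n\gamma^2\varepsilon))$ for separable data with known margin. Bassily, Mohri and Suresh (2022) gave agnostic margin guarantees, with a rate of order $n^{-1/2}$ for their efficient algorithm. Ghazi et al. (2021) analyzed a private batch perceptron and showed that $\Omega(1/(\gamma^2\varepsilon))$ samples are necessary for sufficiently small $\delta$. The theorem proved here is due to Wang et al. (2025), and theirs is the only earlier proof we know. We keep their device of bounding the hinge loss of the inliers' separator on inliers and outliers separately.

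**Output perturbation.** Neither our algorithm nor its sensitivity bound is new. Stability of regularized minimizers is due to Bousquet and Elisseeff (2002). Chaudhuri, Monteleoni and Sarwate (2011) and Rubinstein et al. (2012) obtained private classifiers by perturbing such minimizers. Jain and Thakurta (2014) observed that Gaussian perturbation gives dimension-independent bounds, because the noise acts only through inner products with examples. Their analysis and its refinement by Arora et al. (2022) bound the excess surrogate risk. For Lipschitz losses this gives rates of order $n^{-1/2}$, with regularization tuned to the norm of the comparator. What we add is the margin-independent choice of regularization and a direct analysis of the zero-one loss.

**Generalization from stability.** Leave-one-out arguments classically bound the expected risk of SVMs (Vapnik, 1998; Zhang, 2003). Exchanging several examples to control higher moments appears in the generalization theory of differential privacy (Dwork et al., 2015; Dwork and Feldman, 2018). Lemma 6.5 combines these two ideas.

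## 2 Preliminary

**Symbols and notations.** We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B^d(1)$ for the unit ball of $\mathbb R^d$. Logarithms are natural, and $\tilde{\mathcal O}$ suppresses factors polylogarithmic in $n$, $1/\delta$ and the inverse failure probability $1/\beta$. An example $(\mathbf x,y)$ matters only through $\mathbf z=y\mathbf x$, so we identify the two. The *score* of $\mathbf z$ under $\mathbf w$ is $\langle\mathbf w,\mathbf z\rangle$. Datasets are lists, and their points are counted with multiplicity.

**Differential Privacy.** Two datasets of size $n$ are neighbors if one is obtained from the other by replacing one example.

**Definition 2.1** (Dwork et al., 2006). An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(S)\in O)\le e^\varepsilon\,\mathbb P(\mathcal M(S')\in O)+\delta$ for all neighbors $S,S'$ and all measurable $O$.

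We use the tail bound $\mathbb P(\mathcal N(0,s^2)\ge t)\le e^{-t^2/(2s^2)}$ for $t>0$, and the following standard consequence of it (see Bun and Steinke, 2016).

**Fact 2.2** (Gaussian mechanism). *Suppose $\|f(S)-f(S')\|\le\mu\sigma$ for all neighbors $S,S'$. Then $f(S)+\mathcal N(0,\sigma^2I_d)$ is $(\varepsilon,\delta)$-DP whenever $\varepsilon\ge\mu^2/2+\mu\sqrt{2\log(1/\delta)}$.*

Indeed, under input $S$ the log-likelihood ratio of the two output laws is distributed as $\mathcal N(r^2/2,r^2)$, where $r=\|f(S)-f(S')\|/\sigma\le\mu$. It therefore exceeds $\varepsilon$ with probability at most $\delta$.

**Geometric margin.** A nonempty dataset $A$ in the unit ball has margin
$$\gamma(A)=\max\Big\{0,\ \max_{\|\mathbf u\|=1}\ \min_{\mathbf z\in A}\ \langle\mathbf u,\mathbf z\rangle\Big\}\in[0,1].$$

## 3 Settings

**Loss function.** The empirical and population zero-one risks are
$$\tilde{\mathcal R}_S(\mathbf w)=\frac1n\,\big|\{i:\langle\mathbf w,\mathbf z_i\rangle\le0\}\big|,\qquad \mathcal R_D(\mathbf w)=\mathbb P_{\mathbf z\sim D}\big(\langle\mathbf w,\mathbf z\rangle\le0\big).$$
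A zero score counts as a mistake, so our bounds hold under any rule for ties. For training we use the hinge loss
$$\ell(\mathbf w;\mathbf z)=\max\{0,\ 4-\langle\mathbf w,\mathbf z\rangle\}.$$
It is convex and $1$-Lipschitz in $\mathbf w$ when $\|\mathbf z\|\le 1$. Placing the hinge at $4$ lets the proof use the score thresholds $0,1,2,3$.

**Assumptions.** As in Wang et al. (2025), examples lie in $\mathcal B^d(1)\times\{\pm1\}$. For the population bound, $S=(\mathbf z_1,\dots,\mathbf z_n)$ is an i.i.d. sample from an arbitrary distribution $D$. Privacy and the empirical bound need no sampling assumption.

**Problem Setup.** The learner receives $S$, $\varepsilon$ and $\delta$. It must privately output a vector in $\mathbb R^d$ for which both risks are small. We keep the failure probability $\beta$ as a parameter, with default value $n^{-2}$.

## 4 Main Result

For $\beta\in(0,1]$, set
$$\Lambda=\log\frac{3n}{\beta},\qquad \sigma=\frac1{\sqrt{2\Lambda}},\qquad m=\left\lceil\Lambda+\frac{8\sqrt{\Lambda\log(1/\delta)}}{\varepsilon}\right\rceil. \tag{1}$$

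**Theorem 4.1.** *Let $\delta\in(0,1)$ and $0<\varepsilon\le8\log(1/\delta)$. Algorithm 1 runs in polynomial time and has the following properties.*

*(1) It is $(\varepsilon,\delta)$-DP.*

*(2) With probability at least $1-\beta$, its output satisfies, simultaneously for all $S_{\mathrm{out}}\subsetneq S$ with $\gamma:=\gamma(S\setminus S_{\mathrm{out}})>0$,*
$$\tilde{\mathcal R}_S(\mathbf w_{\mathrm{out}})\le8\left(\frac{m}{n\gamma^2}+\frac{|S_{\mathrm{out}}|}{\gamma n}\right),\qquad \mathcal R_D(\mathbf w_{\mathrm{out}})\le26\left(\frac{m}{n\gamma^2}+\frac{|S_{\mathrm{out}}|}{\gamma n}\right).$$

Section 6 states the steps of the argument, and Appendices A–E prove them in full.

Both risks are at most $1$, and $m=\tilde{\mathcal O}(1/\min\{\varepsilon,1\})$. Hence both are bounded by
$$\min\left\{1,\ \tilde{\mathcal O}\left(\frac1{n\gamma^2\min\{\varepsilon,1\}}+\frac{|S_{\mathrm{out}}|}{\gamma n}\right)\right\}.$$
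This is Theorem 4.1 of Wang et al. (2025), over its whole range of privacy parameters. Their proof gives the population bound with probability $1-4/n^2$, and our default $\beta$ gives both bounds with probability $1-1/n^2$.

## 5 Algorithms

### 5.1 Base Algorithm: Soft-Margin SVM

For a dataset $A$ of any size, define
$$F_A(\mathbf w)=\frac m2\|\mathbf w\|^2+\sum_{\mathbf z\in A}\ell(\mathbf w;\mathbf z),\qquad \mathbf w_A=\operatorname*{arg\,min}_{\mathbf w\in\mathbb R^d}F_A(\mathbf w).$$
The objective is $m$-strongly convex. Its minimizer is therefore unique and does not depend on the order of the examples. The integer $m$ stays fixed when the size of $A$ changes.

### 5.2 Construction of the Main Algorithm

> **Algorithm 1: SVM with Gaussian output perturbation**
>
> **Input:** dataset $S$, privacy budget $\varepsilon,\delta$.
>
> 1. Set $m$ and $\sigma$ by Eq. (1).
> 2. Compute $\mathbf w_S$ and draw $\boldsymbol\xi\sim\mathcal N(0,\sigma^2I_d)$.
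>
> **Output:** $\mathbf w_{\mathrm{out}}=\mathbf w_S+\boldsymbol\xi$.

Computing $\mathbf w_S$ means minimizing $\frac m2\|\mathbf w\|^2+\sum_i s_i$ subject to $s_i\ge0$ and $s_i\ge4-\langle\mathbf w,\mathbf z_i\rangle$. Convex quadratic programs with rational data can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan, 1980). The theorem does not depend on that result: Appendix F shows that a subgradient loop with $\mathcal O(n^3d)$ real arithmetic operations suffices, at the cost of replacing $m$ by $4m$.

## 6 Proof Sketch

The analysis tracks how often the noiseless SVM is unconfident, on the sample and on the population:
$$N(S)=\big|\{i\le n:\langle\mathbf w_S,\mathbf z_i\rangle\le3\}\big|,\qquad p(S)=\mathbb P_{\mathbf z\sim D}\big(\langle\mathbf w_S,\mathbf z\rangle\le1\big).$$
Lemmas 6.1, 6.3 and 6.5 hold for every positive integer $m$.

### 6.1 Stability and Privacy

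One example can change the margin drastically, but strong convexity limits its effect on the SVM.

**Lemma 6.1** (Stability). *If $A'$ is obtained by adding one example to $A$, then $\|\mathbf w_A-\mathbf w_{A'}\|\le1/m$.*

**Corollary 6.2.** *Under the conditions of Theorem 4.1, Algorithm 1 is $(\varepsilon,\delta)$-DP.*

Both are proved in Appendix A.

### 6.2 Inlier-outlier Analysis of the SVM

Each point counted by $N(S)$ contributes at least $1$ to the optimal objective. A rescaled separator of the inliers bounds that objective from above (Appendix B).

**Lemma 6.3.** *For every dataset $S$ and every $S_{\mathrm{out}}\subsetneq S$ with $\gamma:=\gamma(S\setminus S_{\mathrm{out}})>0$,*
$$N(S)\le\frac{8m}{\gamma^2}+\frac{8|S_{\mathrm{out}}|}{\gamma}.$$

This is the only lemma that mentions $\gamma$ or $S_{\mathrm{out}}$. It is deterministic, so adapting to the best subset requires neither a search nor a union bound.

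### 6.3 The Effect of the Noise

The norm of $\boldsymbol\xi$ grows with $d$, but its effect on any one score is a Gaussian of variance at most $\sigma^2$. Confident predictions therefore survive (Appendix C).

**Lemma 6.4.** *For every fixed $S$, with probability at least $1-2\beta/3$ over $\boldsymbol\xi$,*
$$\tilde{\mathcal R}_S(\mathbf w_{\mathrm{out}})\le\frac{N(S)}n\qquad\text{and}\qquad\mathcal R_D(\mathbf w_{\mathrm{out}})\le p(S)+\frac1n.$$

### 6.4 Proof for the Population Risk

It remains to compare $p(S)$ with $N(S)$. The power $p(S)^m$ is the probability that $m$ fresh examples all have score at most $1$. If we add such examples to the training set, their scores stay at most $2$. In the enlarged sample they are exchangeable with all the other points, so this is unlikely unless many training points have low scores (Appendix D).

**Lemma 6.5** (Leave-$m$-out bound). *With probability at least $1-e^{-m}$ over $S\sim D^n$,*
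$$p(S)\le\frac{e\,(N(S)+m)}{n}.$$

Substituting Lemmas 6.3 and 6.5 into Lemma 6.4 gives the theorem (Appendix E).

## 7 Discussion

### 7.1 More General Case

If $\|\mathbf x\|\le b$ for a public $b$, run Algorithm 1 on the examples divided by $b$. Theorem 4.1 then holds with $\gamma/b$ in place of $\gamma$.

The comparator also need not separate any subset. For a unit vector $\mathbf u$ and $c\in(0,1]$, let $\tilde L_c(\mathbf u;S)=\frac1n\sum_i\max\{0,1-\langle\mathbf u,\mathbf z_i\rangle/c\}$. Then
$$N(S)\le F_S(4\mathbf u/c)=\frac{8m}{c^2}+4n\tilde L_c(\mathbf u;S).$$
By Eq. (2) in Appendix E, with probability at least $1-\beta$ both risks are $\mathcal O\big(\tilde L_c(\mathbf u;S)+m/(nc^2)\big)$ for all $\mathbf u$ and $c$ at once. This form charges each outlier only for the amount by which it violates the margin.

### 7.2 Further Improvements and Future Directions

Wang et al. (2025) ask whether an efficient private learner can avoid the factor $1/\gamma$ in the outlier term. Our argument leaves this open, because one outlier can cost order $1/\gamma$ in hinge loss. Their paper also has a separate utility theorem for private hyperparameter tuning, which we neither use nor reprove.

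## Appendix A: Proofs of Lemma 6.1 and Corollary 6.2

*Proof of Lemma 6.1.* Let $\mathbf z$ be the added example and let $\Delta=\|\mathbf w_A-\mathbf w_{A'}\|$. Strong convexity at the two minimizers gives
$$F_A(\mathbf w_{A'})-F_A(\mathbf w_A)\ge\frac m2\Delta^2,\qquad F_{A'}(\mathbf w_A)-F_{A'}(\mathbf w_{A'})\ge\frac m2\Delta^2.$$
Add these and use $F_{A'}-F_A=\ell(\cdot\,;\mathbf z)$:
$$m\Delta^2\le\ell(\mathbf w_A;\mathbf z)-\ell(\mathbf w_{A'};\mathbf z)\le\Delta.\qquad\square$$

*Proof of Corollary 6.2.* A replacement is a deletion followed by an addition, so $\|\mathbf w_S-\mathbf w_{S'}\|\le2/m$ for neighbors $S,S'$. By Eq. (1),
$$\mu:=\frac2{m\sigma}\le\frac{\varepsilon}{\sqrt{8\log(1/\delta)}}.$$
Since $\varepsilon\le8\log(1/\delta)$,
$$\frac{\mu^2}2+\mu\sqrt{2\log(1/\delta)}\le\frac{\varepsilon^2}{16\log(1/\delta)}+\frac\varepsilon2\le\varepsilon,$$
and Fact 2.2 applies. $\square$

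## Appendix B: Proof of Lemma 6.3

Let $\mathbf u$ be a unit vector with $\langle\mathbf u,\mathbf z\rangle\ge\gamma$ on $S\setminus S_{\mathrm{out}}$. The vector $4\mathbf u/\gamma$ has zero loss on these points, and loss at most $4+4/\gamma\le8/\gamma$ on each point of $S_{\mathrm{out}}$. A point of score at most $3$ has loss at least $1$, so
$$N(S)\le F_S(\mathbf w_S)\le F_S(4\mathbf u/\gamma)\le\frac{8m}{\gamma^2}+\frac{8|S_{\mathrm{out}}|}{\gamma}.\qquad\square$$

## Appendix C: Proof of Lemma 6.4

Call $\mathbf z$ *disturbed* if $\langle\boldsymbol\xi,\mathbf z\rangle\le-1$. If $\mathbf w_{\mathrm{out}}$ makes a mistake on $\mathbf z$, then either $\mathbf z$ is disturbed or $\langle\mathbf w_S,\mathbf z\rangle\le1$.

A fixed $\mathbf z$ in the unit ball is disturbed with probability at most $e^{-1/(2\sigma^2)}=\beta/(3n)$. By a union bound, some training point is disturbed with probability at most $\beta/3$. The expected $D$-measure of the disturbed set is at most $\beta/(3n)$, so by Markov's inequality this measure exceeds $1/n$ with probability at most $\beta/3$. Outside these two events both claims hold. $\square$

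## Appendix D: Proof of Lemma 6.5

Extend $S$ to an i.i.d. sample $S^+=(\mathbf z_1,\dots,\mathbf z_{n+m})$, and put
$$G=\{n+1,\dots,n+m\},\qquad B=\{i\le n+m:\langle\mathbf w_{S^+},\mathbf z_i\rangle\le2\}.$$
Let $E$ be the event that $\langle\mathbf w_S,\mathbf z_i\rangle\le1$ for all $i\in G$. Then $\mathbb P(E\mid S)=p(S)^m$.

Applying Lemma 6.1 $m$ times gives $\|\mathbf w_{S^+}-\mathbf w_S\|\le1$, so the scores of any example under these two vectors differ by at most $1$. This has two consequences:

- (a) On $E$ we have $G\subseteq B$.
- (b) Every $i\in B\setminus G$ is counted by $N(S)$, so $|B|\le N(S)+m$.

The examples are i.i.d. and $\mathbf w_{S^+}$ ignores their order. Hence, given $|B|=k$, the set $B$ is a uniformly random $k$-subset of $\{1,\dots,n+m\}$. For $k\ge m$ this yields
$$\mathbb P\big(G\subseteq B,\ |B|=k\big)=\mathbb P(|B|=k)\prod_{j=0}^{m-1}\frac{k-j}{n+m-j}\le\mathbb P(|B|=k)\left(\frac kn\right)^m.$$
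Therefore, using (a) and (b) in the first inequality,
$$\begin{aligned}
\mathbb E\left[\left(\frac{n\,p(S)}{N(S)+m}\right)^m\right]
&=\mathbb E\left[\mathbf 1_E\left(\frac{n}{N(S)+m}\right)^m\right]\\
&\le\sum_{k=m}^{n+m}\left(\frac nk\right)^m\mathbb P\big(G\subseteq B,\ |B|=k\big)\ \le\ 1.
\end{aligned}$$
By Markov's inequality, $n\,p(S)/(N(S)+m)$ exceeds $e$ with probability at most $e^{-m}$. $\square$

## Appendix E: Proof of Theorem 4.1

Efficiency was shown in Section 5.2, and privacy is Corollary 6.2. Since $m\ge\Lambda$, we have $e^{-m}\le\beta/3$. By Lemmas 6.4 and 6.5, with probability at least $1-\beta$,
$$\tilde{\mathcal R}_S(\mathbf w_{\mathrm{out}})\le\frac{N(S)}n,\qquad\mathcal R_D(\mathbf w_{\mathrm{out}})\le\frac{e\,(N(S)+m)+1}{n}. \tag{2}$$
This event does not refer to $S_{\mathrm{out}}$, so on it we may apply Lemma 6.3 to every admissible $S_{\mathrm{out}}$. The empirical bound follows at once. For the population bound, $1\le m\le m/\gamma^2$ gives
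$$e\,(N(S)+m)+1\le(9e+1)\frac m{\gamma^2}+8e\,\frac{|S_{\mathrm{out}}|}\gamma\le26\left(\frac m{\gamma^2}+\frac{|S_{\mathrm{out}}|}\gamma\right).\qquad\square$$

## Appendix F: Beyond exact minimization

This optional appendix replaces the quadratic-programming solver by the full-batch form of Pegasos (Shalev-Shwartz et al., 2011). The analysis is the usual distance recursion (see Rakhlin, Shamir and Sridharan, 2012).

**Lemma F.1.** *For every positive integer $m$, a vector within $1/m$ of $\mathbf w_S$ can be computed deterministically with $\mathcal O(n^3d)$ arithmetic operations.*

*Proof.* Start from $\mathbf v_1=0$ and iterate
$$\mathbf g_t=\sum_{i:\,\langle\mathbf v_t,\mathbf z_i\rangle<4}\mathbf z_i,\qquad\mathbf h_t=m\mathbf v_t-\mathbf g_t\in\partial F_S(\mathbf v_t),\qquad\mathbf v_{t+1}=\mathbf v_t-\frac{\mathbf h_t}{mt}.$$
Each $\mathbf v_{t+1}$ is a convex combination of $\mathbf v_t$ and $\mathbf g_t/m$. Thus $\|\mathbf v_t\|\le n/m$ and $\|\mathbf h_t\|\le2n$.

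Put $a_t=\|\mathbf v_t-\mathbf w_S\|^2$. Strong convexity gives $\langle\mathbf h_t,\mathbf v_t-\mathbf w_S\rangle\ge ma_t$, so
$$a_{t+1}\le\Big(1-\frac2t\Big)a_t+\frac{4n^2}{m^2t^2}.$$
Multiply by $t(t-1)$ and sum over $t=2,\dots,T$. The sum telescopes and gives $a_{T+1}\le4n^2/(m^2T)$. Take $T=4n^2$. Each step costs $\mathcal O(nd)$ operations. $\square$

**Corollary F.2.** *Run Algorithm 1 with parameters $(4m,\sigma/2)$ and this solver. Then Theorem 4.1 holds with $4m$ in place of $m$.*

*Proof.* Let $\mathbf w_S$ now denote the exact minimizer at regularization strength $4m$. The computed vector is within $1/(4m)$ of it, so by Lemma 6.1 its sensitivity is at most $(1+2+1)/(4m)=1/m$. The ratio of sensitivity to noise scale is again at most $2/(m\sigma)$, and the privacy calculation is unchanged.

A mistake on a point with $\langle\mathbf w_S,\mathbf z\rangle>1$ now forces $\langle\boldsymbol\xi,\mathbf z\rangle\le-1/2$. At noise scale $\sigma/2$ this has probability at most $\beta/(3n)$, so Appendix C applies with $-1/2$ in the definition of a disturbed point. Lemmas 6.3 and 6.5 concern only the exact minimizer and apply with $4m$. Appendix E then gives the claim. $\square$
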